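\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}_\sigma}
\newcommand{\MTV}{\mathcal{M}_{TV}(\alpha_p,\epsilon)}
\newcommand{\m}{\mathrm{m}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\La}{\mathcal{L}^{adv}}
\newcommand{\Ra}{\mathcal{R}^{adv}}
\newcommand{\Rad}{\mathfrak{R}_{\mathcal{S}}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\one}{\mathbf{1}}

\title{On the adversarial generalization of randomized classifiers\\
{\large The dimension-free rate of Gaussian noise injection}}
\author{Claude}
\date{Autonomous unpublished manuscript}

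\begin{document}
\maketitle

\begin{abstract}
Pinot et al.\ bounded the Rademacher complexity of randomized classifiers that are $(\alpha_p,\epsilon)$-robust in total variation by $\sqrt{NK/n}+\epsilon$. Here $K$ is the number of labels and $N$ is the covering number of the $n$ training inputs. This bound does not vanish as $n$ grows, and they asked for a subclass with a tighter one. We answer with the class of all classifiers obtained by Gaussian noise injection, with no restriction on the base classifier. For every $\ell_p$ adversary with $2\le p\le\infty$ and every $\epsilon\le 1/2$, the Rademacher complexity of its \emph{adversarial} loss is at most
\[
\sqrt{N/n}+C\epsilon\,(N/n)^{1/4}\ln(en/N),
\]
where $C$ is an absolute constant. Neither the dimension nor the number of labels appears. We prove that the exponent $1/4$ is optimal for every such $p$ when attacked images must stay in $[-1,1]^d$, and for every $p>2$ when they need not. For unconstrained $\ell_2$ attacks the optimal exponent lies in $[1/4,3/8]$. In every case, uniform convergence is polynomially slower for the adversarial risk than for the standard risk.
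\end{abstract}

\section{Introduction}

Adding Gaussian noise to the input of a classifier is one of the few defenses against adversarial examples that has guarantees for arbitrary models~\cite{lecuyer,cohen}. These guarantees describe how much the prediction at a given point can change. They leave open whether the accuracy under attack measured on the training set carries over to new data. Pinot et al.~\cite{pinot} gave a first answer, up to an error of the order of the robustness parameter. In this paper we remove that error and identify the resulting rate of convergence.

\subsection{Randomized classifiers under attack}

Let the input space $\X=\prod_{j=1}^d I_j$ be a product of closed intervals, and let $[K]$ be the set of labels, with $K\ge2$. A randomized classifier $\m$ maps each input $x$ to a probability vector $\m(x)$ on $[K]$. Its standard and adversarial losses are
\[
\Lo_\m(x,y):=1-\m(x)_y,\qquad \La_\m(x,y):=\sup_{\tau\in B(x)}\Lo_\m(x+\tau,y),
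\]
where $B(x):=\{\tau:\|\tau\|_p\le\alpha_p,\ x+\tau\in\X\}$. We call the adversary \emph{clipped} if $\X=[-1,1]^d$, so that it must produce a valid image, and \emph{unclipped} if $\X=\R^d$.

The adversarial risk $\Ra(\m)$ is the mean of $\La_\m$ under the data distribution $\D$. Its empirical version $\Ra_\Sa(\m)$ is the mean over an i.i.d.\ sample $\Sa=\{(x_i,y_i)\}_{i\le n}$. Their difference is the \emph{adversarial generalization gap}.

\subsection{The covering bound and its additive term}

Let $\MTV$ be the class of all $\m$ such that $\m(x)$ and $\m(x')$ are within $\epsilon$ in total variation whenever $\|x-x'\|_p\le\alpha_p$. Let $N$ be the least number of $\ell_p$ balls of radius $\alpha_p$ that cover $x_1,\dots,x_n$. The main generalization result of~\cite[Theorem~5]{pinot} bounds the empirical Rademacher complexity of this class:
\begin{equation}\label{eq:old}
\Rad\big(\Lo_{\MTV}\big)\le\sqrt{NK/n}+\epsilon .
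\end{equation}
An attack raises the loss by at most $\epsilon$, so the same bound with $2\epsilon$ holds for the adversarial loss. The additive term is thus as large as the entire effect of the adversary, however many samples are available. The authors of~\cite{pinot} pose the problem of finding a subclass with tighter bounds. The natural candidate is the one they construct, which leads us to ask: \textbf{\emph{does Gaussian noise alone make the adversarial generalization gap vanish independently of the dimension, and at what rate?}}

\subsection{Contributions}

Let $\G$ be the class of classifiers that add $\mathcal N(0,\sigma^2I_d)$ noise to the input and then apply an arbitrary measurable map to $[K]$. Let $p\in[2,\infty]$, and let $\epsilon$ be the robustness parameter of $\G$, recalled in~\eqref{eq:a} below.

Our first contribution is an upper bound in terms of the same $N$, $n$ and $\epsilon$ as~\eqref{eq:old}.
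\begin{enumerate}
\item On the whole of $\MTV$, the factor $K$ can be removed but the additive term cannot (Proposition~\ref{prop:tv}). Passing to a subclass is therefore necessary.
\item On $\G$, the additive term gives way to a vanishing one, even for the adversarial loss. Theorem~\ref{thm:upper} covers every $\epsilon<1$, and for $\epsilon\le1/2$ it reads
\[
\Rad\big(\La_{\G}\big)\le\sqrt{N/n}+C\epsilon\,(N/n)^{1/4}\ln(en/N).
\]
\end{enumerate}
Our second contribution is a lower bound on the generalization gap itself (Theorem~\ref{thm:lower}).
\begin{enumerate}
\item For each fixed $\epsilon$, the rate $(N/n)^{1/4}$ is optimal up to powers of $\ln(en/N)$. This holds for every $p\ge2$ if the adversary is clipped, and for every $p>2$ if it is not.
\item For the unclipped $\ell_2$ adversary we prove a lower bound with exponent $3/8$. This does not match the upper bound, but it rules out the rate $\sqrt{N/n}$ of the standard loss.
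\end{enumerate}

\section{Related Work}

\subsection{Generalization from robustness}

Bounds of the form~\eqref{eq:old} go back to Xu and Mannor~\cite{xu}. Kawaguchi et al.~\cite{kawaguchi} replaced the size of the partition by the number of occupied cells, up to a logarithm. Than et al.~\cite{than} replaced the worst-case oscillation of the loss by local, model-dependent quantities. These approaches pay for the variation of the loss inside a cell. Making that variation small requires smaller cells, whose number can grow exponentially with $d$. We keep the cells at radius $\alpha_p$ and prove uniform convergence inside each of them.

\subsection{Complexity of adversarial losses}

Adversarial Rademacher complexities have been bounded for linear models and norm-constrained networks~\cite{yin,awasthi,xiao}. Recent work sharpens the sample complexity of robustly learning VC classes~\cite{montasser,hanneke}. Our base classifiers have no architecture and infinite VC dimension, so these results do not apply. For kernel methods, Ribeiro et al.~\cite{ribeiro} obtain dimension-free bounds for a relaxation in which the attack takes place in feature space. We treat the exact supremum over input perturbations.

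On each cell, our adversarial loss is a convex Lipschitz function of a parameter in a Hilbert ball. This alone does not give dimension-free uniform convergence~\cite{feldman,magen}, and our proof uses the geometry of the attack sets.

\subsection{Statistical effects of noise injection}

For the standard loss, uniform convergence over $\G$ amounts to convergence in total variation of Gaussian-smoothed empirical measures. Goldfeld et al.~\cite{goldfeld} proved a dimension-free rate $n^{-1/2}$ for distributions of bounded diameter. Our bound on the standard loss is a routine variant of their second-moment argument, included for comparison. That argument relies on linearity in the base classifier, which the supremum over attacks destroys. Fathollah Pour and Ashtiani~\cite{pour} used noise to bound covering numbers of composed classes, without an adversary. We know of no earlier bound on the adversarial gap of $\G$ that is both vanishing and dimension-free.

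\subsection{Origin of the techniques}

The upper bound uses Zhang's perceptron argument for covering numbers~\cite{zhang} and a low-rank approximation in the spirit of~\cite{vega}. It also adapts Talagrand's random halving~\cite{talagrand}, with a chaining estimate modeled on Rudelson and Vershynin~\cite{rv}. The lower bound uses sparse parity checks as in expander codes~\cite{sipser}. Alternating computation with error reduction is an idea from fault-tolerant computation~\cite{spielman}, and the perturbation plays the role of a proof of proximity~\cite{bghsv}. The use of nonnegativity to impose discrete structure on a Euclidean vector has an analogue in quantum proof systems~\cite{jeronimo}.

\section{Definitions and tools}

Throughout, $p\in[2,\infty]$, and $C$ is an absolute constant that may change from line to line. We write $\|\cdot\|$ for Euclidean and Hilbert norms, $d_H$ for the Euclidean Hausdorff distance, $Z$ for a standard Gaussian vector, and $\Phi$ for the standard Gaussian c.d.f.

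\begin{definition}[Gaussian noise injection]
The class $\G$ consists of the classifiers $\m(x)_y=\mathbb P[h(x+\sigma Z)=y]$, where $h:\R^d\to[K]$ is measurable.
\end{definition}

Set
\begin{equation}\label{eq:a}
a:=\alpha_p\,d^{1/2-1/p}/\sigma,\qquad \epsilon:=2\Phi(a/2)-1 .
\end{equation}
The $\ell_p$ ball of radius $\alpha_p$ has Euclidean radius $a\sigma$, so $\G\subset\MTV$ by~\cite[Theorem~7]{pinot}. On $\R^d$, half-spaces show that no smaller $\epsilon$ works. Fixing $a$ is therefore the same as fixing the robustness parameter. By concavity, $a\le3\epsilon$ when $\epsilon\le1/2$.

For a class $\mathcal F$ of functions and independent uniform signs $r_i$, let
\[
\Rad(\mathcal F):=\frac1n\,\E\sup_{f\in\mathcal F}\sum_{i=1}^n r_if(x_i,y_i).
\]
We write $\Lo_{\mathcal M}$ and $\La_{\mathcal M}$ for the loss classes of a set $\mathcal M$ of classifiers. We use three classical facts.
\begin{itemize}
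\item \emph{Rademacher bound}~\cite{mohri}. Let $\mathcal F$ take values in $[0,1]$. With probability at least $1-\delta$, the mean of every $f\in\mathcal F$ exceeds its empirical mean by at most $2\Rad(\mathcal F)+3\sqrt{\ln(2/\delta)/(2n)}$.
\item \emph{Dudley's inequality} (see~\cite{sst}). Let $\mathcal V\subset\R^n$ lie in the centered ball of radius $\rho$, and let $\mathrm{Cov}(t)$ be its Euclidean covering number at radius $t$. For $0\le\rho_0\le\rho$,
\[
\E\sup_{v\in\mathcal V}\Big|\sum_i r_iv_i\Big|\le C\rho_0\sqrt n+C\int_{\rho_0}^{\rho}\sqrt{\ln(2\,\mathrm{Cov}(t))}\,dt .
\]
\item \emph{Hypercontractivity}~\cite{janson}. A polynomial $P$ of degree at most $4$ satisfies $\|P(Z)\|_{L^q}\le(q-1)^2\|P(Z)\|_{L^2}$ for $q\ge2$.
\end{itemize}

\begin{lemma}[Perceptron cover, after~\cite{zhang}]\label{lem:perc}
Let $\phi_1,\dots,\phi_D$ lie in the unit ball of a Hilbert space, and let $0<\delta\le1$. The unit ball can be partitioned into at most $(2D+1)^{1/\delta^2}$ cells so that $\max_j|\langle w-w',\phi_j\rangle|\le2\delta$ for any $w,w'$ in the same cell.
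\end{lemma}
\begin{proof}
Given $w$, start from $v=0$. While some $j$ has $|\langle w-v,\phi_j\rangle|>\delta$, add $\pm\delta\phi_j$ to $v$, with the sign of this inner product. Each step lowers $\|w-v\|^2$ by at least $\delta^2$, so there are at most $1/\delta^2$ steps. Group the vectors $w$ by their final $v$.
\end{proof}

\section{Generalization gap for TV-robust classifiers}

We first record what robustness in total variation gives by itself.

\begin{proposition}[The additive term is necessary]\label{prop:tv}
For every sample, $\Rad(\Lo_{\MTV})\le\sqrt{N/n}+\epsilon$. Conversely, for $\epsilon\le1/2$ and any $n$, there are a dimension $d$ and a sample in $[-1,1]^d$ with $N=1$ such that $\Rad(\Lo_{\MTV})\ge\epsilon$ and $\Rad(\La_{\MTV})\ge\epsilon/2$, for both the clipped and the unclipped adversary.
\end{proposition}
\begin{proof}
Assign each input to a ball of the cover that contains it. Let ball $j$ have center $c_j$ and $n_j$ inputs, and let $S_{j,y}$ be the sum of the signs $r_i$ of those with label $y$. As in~\cite{pinot}, moving every input to its center costs at most $\epsilon$. Since $\|\m(c_j)\|\le1$, ball $j$ then contributes at most $\E(\sum_yS_{j,y}^2)^{1/2}\le\sqrt{n_j}$. Finally, $\sum_j\sqrt{n_j}\le\sqrt{Nn}$.

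For the converse, take $d$ a large power of two and orthogonal vectors $\chi_1,\dots,\chi_n\in\{\pm1\}^d$. Put $x_i=\alpha_pd^{-1/p}\chi_i$ and $y_i=1$. Then $\|x_i\|_p=\alpha_p$, while $\|x_i-x_j\|_p$ and $\|2x_i-x_j\|_p$ exceed $\alpha_p$ for $i\ne j$. We use classifiers supported on two labels. The one with loss $1/2+r_i\epsilon$ at $x_i$ and $1/2$ elsewhere is robust, which gives the first bound. For the second, take loss $1/2+\epsilon$ at the points $2x_i$ with $r_i=1$, and $1/2$ elsewhere.
\end{proof}

\section{Generalization gap for Gaussian noise injection}

We begin with a single ball of the cover. After translating and rescaling, we may assume until Theorem~\ref{thm:upper} that $\sigma=1$ and that $x_1,\dots,x_n\in\X$ satisfy $\|x_i\|\le a$. All attacked points then have norm at most $R:=2a$. We put $L:=\sqrt{(1+R^2)e^{R^2}}$.

\subsection{A smoothed function depends on few directions}

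For $f$ in the $L^2$ space of the standard Gaussian measure, let
\begin{equation}\label{eq:feature}
u_f(z):=\E f(z+Z)=\langle f,\psi_z\rangle,\qquad \psi_z(\cdot):=e^{\langle z,\cdot\rangle-\|z\|^2/2},\qquad\|\psi_z\|^2=e^{\|z\|^2}.
\end{equation}
The function $\psi_z$ is the generating function of the Hermite polynomials $\mathrm{He}_\nu$. Hence
\begin{equation}\label{eq:hermite}
f=\sum_\nu c_\nu\mathrm{He}_\nu\quad\Longrightarrow\quad u_f(z)=\sum_\nu c_\nu z^\nu,\qquad\|f\|^2=\sum_\nu\nu!\,c_\nu^2 .
\end{equation}

\begin{lemma}\label{lem:trace}
If $\|f\|\le1$, there is a positive semidefinite matrix $M$ of trace at most $1$ such that
\[
|u_f(z)-u_f(z')|\le L\|M^{1/2}(z-z')\|\qquad\text{whenever }\|z\|,\|z'\|\le R .
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:hermite}, $u_f(z)=\sum_{q\ge0}\langle T_q,z^{\otimes q}\rangle/\sqrt{q!}$ for symmetric tensors $T_q$ with $\sum_q\|T_q\|^2\le1$. Let $T_qv$ be the contraction of $T_q$ with $v$ along one index, and define $M$ by $v^\top Mv=\sum_{q\ge1}\|T_qv\|^2$. Its trace is $\sum_{q\ge1}\|T_q\|^2\le1$. For $\|z\|\le R$, the Cauchy--Schwarz inequality gives
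\[
\langle\nabla u_f(z),v\rangle^2\le v^\top Mv\sum_{q\ge1}\frac{q^2R^{2q-2}}{q!}=L^2\,v^\top Mv .
\]
Integrating along the segment from $z$ to $z'$ proves the claim.
\end{proof}

Up to an error $LR/\sqrt k$, the function $u_f$ therefore depends on $k$ directions only. These directions vary with $f$. We must count the shapes that the attack sets can take when seen along them.

\subsection{Linear images of the attack sets}

\begin{lemma}\label{lem:images}
Let $n\ge3$ and $1\le k\le n$. The $k\times d$ matrices of Frobenius norm at most $1$ can be partitioned into at most $\exp(Ck^2\ln^4n)$ cells so that any $A,A'$ in the same cell satisfy
\[
\max_{i\le n}d_H\big(AB(x_i),A'B(x_i)\big)\le Ca/\sqrt k .
\]
\end{lemma}
\begin{proof}
In the variable $t=\sqrt d\,\tau/a$, the set $B(x_i)$ becomes
\[
\Big\{t:\ \frac1d\sum_j|t_j|^p\le1,\ t_j\in J_{ij}\Big\},\qquad J_{ij}:=\frac{\sqrt d}{a}\big((I_j-x_{ij})\cap[-\alpha_p,\alpha_p]\big).
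\]
For $p=\infty$ the set is $\prod_jJ_{ij}\subset[-1,1]^d$, which this formula describes with exponent $2$. We may thus assume that the exponent $p$ is finite. The $J_{ij}$ are compact intervals containing $0$. Since $d_H(J_{ij},J_{1j})\le\sqrt d\,|x_{ij}-x_{1j}|/a$, the numbers
\[
\mu_j:=\frac1d\sum_i d_H(J_{ij},J_{1j})^2\qquad\text{satisfy}\qquad\sum_j\mu_j\le4n .
\]

Fix $A$. Let $b_j$ be $\sqrt d$ times its $j$th column and let $q_j:=1+\|b_j\|^2$, so that $\sum_jq_j/d\le2$. For weights $\omega\in[0,\infty)^d$ define
\[
\Gamma_i(\omega):=\Big\{\sum_j\omega_jt_jb_j:\ \sum_j\omega_j|t_j|^p\le1,\ t_j\in J_{ij}\Big\}.
\]
The uniform weights $\omega_j=1/d$ give $AB(x_i)=a\Gamma_i(\omega)$. We will make the weights sparse and then encode the result.

\medskip\noindent\emph{Step 1: one round of halving.}
Suppose that $\sum_j\omega_jq_j\le20$. Let $Q\ge2$ be an integer, and let $\mathcal I$ be a set of coordinates with $1/(2Q)<\omega_jq_j\le1/Q$. In particular $|\mathcal I|\le40Q$. Put $\tilde\omega_j=(1+r_j)\omega_j$ on $\mathcal I$, with independent uniform signs $r_j$, and $\tilde\omega_j=\omega_j$ elsewhere. We claim that
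\begin{equation}\label{eq:round}
\E\max_i d_H\big(\Gamma_i(\omega),\Gamma_i(\tilde\omega)\big)\le C\ln^{3/2}(nQ)/\sqrt Q .
\end{equation}

Fix $i$ and $\theta\in\R^k$ with $\|\theta\|\le1$. Let $H$ and $\tilde H$ be the support functions of the two convex sets at $\theta$. The inequality $t^2\le1+|t|^p$ and Cauchy--Schwarz give $H\le21$. As $t=0$ is strictly feasible, Lagrange duality gives $H=\inf_{\lambda>0}F(\lambda)$, where
\[
F(\lambda):=\lambda+\sum_j\omega_j\phi_j,\qquad\phi_j:=\max_{t\in J_{ij}}\big(\langle b_j,\theta\rangle t-\lambda|t|^p\big)\ge0 .
\]
Likewise $\tilde H=\inf\tilde F$, with weights $\tilde\omega$. Both functions are convex, have slope at most $1$, and are at least $\lambda$.

The maximizer $t_j$ in $\phi_j$ is the projection on $J_{ij}$ of $\operatorname{sign}\langle b_j,\theta\rangle\,(|\langle b_j,\theta\rangle|/(p\lambda))^{1/(p-1)}$. Hence $T(\lambda):=\sum_j\omega_j|t_j|^p$ is nonincreasing and tends to $0$, and
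\[
F'=1-T,\qquad T(\lambda/2)\le2^{p/(p-1)}T(\lambda)\le4T(\lambda).
\]
Call $(i,\lambda,\theta)$ \emph{admissible} if $\lambda\in\{1/Q,2/Q,\dots,22\}$ and $T(\lambda)\le4$. Let $\mathcal E$ be the supremum of $|\tilde F(\lambda)-F(\lambda)|$ over all admissible triples.

Let $\lambda_0$ be the smallest positive multiple of $2/Q$ with $T(\lambda_0)\le1$. The infimum of $F$ is approached in $(\lambda_0-2/Q,\lambda_0]$, so $\lambda_0\le F(\lambda_0)\le H+2/Q\le22$. Therefore
\[
\tilde H\le\tilde F(\lambda_0)\le H+\mathcal E+2/Q .
\]
Every $\lambda\ge\lambda_0/2$ satisfies $\tilde F(\lambda)\ge H-\mathcal E-1/Q$. This is clear if $\lambda\ge H$. Otherwise, rounding $\lambda$ up to a multiple of $1/Q$ gives an admissible triple and raises $\tilde F$ by at most $1/Q$. For $\lambda<\lambda_0/2$, convexity now yields
\[
\tilde F(\lambda)\ge2\tilde F\big((\lambda+\lambda_0)/2\big)-\tilde F(\lambda_0)\ge H-3\mathcal E-4/Q .
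\]
Thus all the Hausdorff distances in~\eqref{eq:round} are at most $3\mathcal E+4/Q$.

It remains to bound the mean of $\mathcal E=\sup|\sum_{j\in\mathcal I}r_j\omega_j\phi_j|$. Let $\|\theta\|_*:=\max_{j\in\mathcal I}|\langle b_j,\theta\rangle|/\sqrt{q_j}$. Take admissible triples $(i,\lambda,\theta)$ and $(i,\lambda,\theta')$, and mark the quantities of the second with primes. We have $|\phi_j-\phi_j'|\le\max(|t_j|,|t_j'|)\,|\langle b_j,\theta-\theta'\rangle|$, and so
\[
\sum_{j\in\mathcal I}\omega_j^2(\phi_j-\phi'_j)^2\le\frac{\|\theta-\theta'\|_*^2}{Q}\sum_j\omega_j\big(t_j^2+(t_j')^2\big)\le\frac{48}{Q}\|\theta-\theta'\|_*^2 .
\]
The choice $\theta'=0$ is admissible and gives the zero vector. Hence the vectors $(\omega_j\phi_j)_{j\in\mathcal I}$ have norm at most $\sqrt{48/Q}$. By Lemma~\ref{lem:perc} and the volume bound, their covering number at radius $2\delta\sqrt{48/Q}$ is at most
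\[
22\,nQ\,\min\big\{(80Q+1)^{1/\delta^2},\ (3/\delta)^k\big\}.
\]
Apply Dudley's inequality with $\rho_0=0$, using the second bound for $\delta<1/k$ and the first otherwise. We get $\E\mathcal E\le C\sqrt{\ln(nQ)/Q}\,\ln(ek)$, which proves~\eqref{eq:round}.

\medskip\noindent\emph{Step 2: repeated halving with shared coins.}
Let $s:=k\lceil\ln^3n\rceil$. Let $l_j$ be the largest integer $l\ge1$ with $2^lq_j/d\le1/s$, or $0$ if there is none. In both cases $2^{l_j}q_j/d>1/(2s)$. Give each coordinate an infinite sequence of fair coins. The same coins will be used for all matrices $A$.

Start from the uniform weights and run rounds $v=\max_jl_j,\dots,2,1$. In round $v$, each coordinate with $l_j\ge v$ and nonzero weight uses its next coin. Its weight doubles on heads and becomes $0$ on tails. Just before the round this weight is $2^{l_j-v}/d$. Hence Step~1 applies with $Q=2^vs$ whenever $\sum_j\omega_jq_j\le20$. At the end, coordinate $j$ \emph{survives}, with weight $2^{l_j}/d$, exactly when its first $l_j$ coins are heads.

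Let $\mathcal J$ be the set of pairs $(j,l)$ with $l\ge0$ such that $2^l\mu_j\ge s^{-4}$ and the first $l$ coins of $j$ are heads. This set does not depend on $A$. Each of the following events fails with probability at most $1/10$.
\begin{enumerate}
\item We have $\sum_j\omega_jq_j\le20$ at all times. Indeed, this sum is a nonnegative martingale that starts at $2$ or less.
\item The displacements $\max_id_H$ in the rounds that begin with $\sum_j\omega_jq_j\le20$ add up to at most $C/\sqrt k$. Indeed, by~\eqref{eq:round} their expected sum is at most $C\sum_{v\ge1}\ln^{3/2}(n2^vs)/\sqrt{2^vs}\le C/\sqrt k$.
\item At most $40s$ coordinates survive. Their expected number is $\sum_j2^{-l_j}\le4s$.
\item We have $|\mathcal J|\le80ns^4$. Its expected size is at most $\sum_j2\mu_js^4\le8ns^4$.
\end{enumerate}
We say that $A$ \emph{succeeds} if all four events hold. This has probability at least $1/2$.

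\medskip\noindent\emph{Step 3: encoding.}
Fix the coins and a successful $A$, with final weights $\omega$. We simplify the sets $\Gamma_i(\omega)$, using the fact that projecting a number on an interval containing $0$ never increases its absolute value.

If a survivor has $(j,l_j)\notin\mathcal J$, then $\omega_jd_H(J_{ij},J_{1j})^2\le s^{-4}$ for all $i$. Replace each $J_{ij}$ by $J_{1j}$. This moves $\Gamma_i(\omega)$ by at most $\omega_j\|b_j\|\,d_H(J_{ij},J_{1j})\le\sqrt{20}\,s^{-2}$.

Next, use the variables $\omega_j^{1/p}t_j$ for the survivors. They range over the unit $\ell_p$ ball, are confined to the intervals $\omega_j^{1/p}J_{ij}\cap[-1,1]$, and multiply the columns $\omega_j^{1-1/p}b_j$. These columns have norm at most $20$. Round each column to a fixed $s^{-2}$-net of size $(60s^2)^k$. If $(j,l_j)\notin\mathcal J$, the interval no longer depends on $i$, and we round its endpoints toward $0$ to multiples of $s^{-2}$. All these changes together move each set by at most $C/s$.

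The resulting $n$ sets are determined by a list of at most $40s$ items. Each item consists of a rounded column and either a rounded interval or an element of $\mathcal J$. For fixed coins, the number of such lists is at most
\[
\exp\big(Cs(k\ln s+\ln n)\big)\le\exp(Ck^2\ln^4n).
\]
The list of a successful $A$ determines every $AB(x_i)$ to within $C_1a/\sqrt k$, for an absolute constant $C_1$.

Finally, take a finite family of matrices whose pairwise distances exceed $2C_1a/\sqrt k$ in the pseudometric of the statement. For some outcome of the coins, at least half of them succeed, and their lists must be distinct. The family thus has at most $2\exp(Ck^2\ln^4n)$ members. A maximal such family gives the required partition.
\end{proof}

The shared coins are what keeps $d$ out of this count. A coordinate has to be named only if the sample varies appreciably along it, and it is then taken from the short list $\mathcal J$.

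\subsection{Rademacher complexity of the adversarial loss}

\begin{lemma}[One ball]\label{lem:ball}
Let $g_f(x):=\sup_{\tau\in B(x)}u_f(x+\tau)-u_f(0)$. Then
\[
\E\sup_{\|f\|\le1}\sum_{i=1}^nr_ig_f(x_i)\le CLR\,n^{3/4}\ln(en).
\]
\end{lemma}
\begin{proof}
We may restrict to $f$ of mean zero, so that $u_f(0)=0$. Lemma~\ref{lem:trace} gives $|g_f(x_i)|\le LR$, so we may also assume $n\ge3$. Fix $k\le n$ and put $\delta=1/\sqrt k$.

Given $f$, let the rows of $V$ be $k$ leading orthonormal eigenvectors of $M$. Let $\Lambda$ be the diagonal matrix of the square roots of their eigenvalues, and let $A=\Lambda V$. Its Frobenius norm is at most $1$. (If $k>d$, use $d$ eigenvectors, and pad $A$ with zero rows when applying Lemma~\ref{lem:images}.) Put $U(\xi):=u_f(V^\top\xi)$. The remaining eigenvalues of $M$ are at most $1/k$. Hence, on the balls of radius $R$,
\begin{equation}\label{eq:lowrank}
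|u_f(z)-U(Vz)|\le LR\delta,\qquad|U(\xi)-U(\xi')|\le L\|\Lambda(\xi-\xi')\| .
\end{equation}
We partition the functions $f$ so that any $f,f'$ in one cell satisfy four conditions.
\begin{enumerate}
\item $\|\Lambda-\Lambda'\|_{op}\le\delta$. This takes $(1+1/\delta)^k$ cells.
\item $|U-U'|\le4LR\delta$ on the ball of radius $R$. To see this, write $U(\xi)=\langle\bar f,\psi_\xi-1\rangle$, where $\bar f=\E[f(Z)\mid VZ=\cdot\,]$ has norm at most $1$ and $\|\psi_\xi-1\|^2\le e^{R^2}-1\le L^2R^2$. Apply Lemma~\ref{lem:perc} on an $R\delta$-net of size $(3/\delta)^k$, and use that $U$ and $U'$ are $L$-Lipschitz. This takes $\exp(Ck^2\ln(ek))$ cells.
\item $\|(A-A')x_i\|\le4a\delta$ for all $i$. Apply Lemma~\ref{lem:perc} to the matrices $\theta x_i^\top/a$, with $\theta$ in a $1/2$-net of the unit sphere. This takes $(2n5^k+1)^k$ cells.
\item $d_H(AB(x_i),A'B(x_i))\le Ca\delta$ for all $i$. This is Lemma~\ref{lem:images}.
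\end{enumerate}
The common refinement has at most $\exp(Ck^2\ln^4n)$ cells.

Let $f,f'$ share a cell and let $z\in x_i+B(x_i)$. By conditions 3 and 4, some $z'\in x_i+B(x_i)$ has $\|Az-A'z'\|\le CR\delta$. By condition 1, $\|\Lambda(Vz-V'z')\|\le CR\delta$. By~\eqref{eq:lowrank} and condition 2, consecutive terms of
\[
u_f(z),\quad U(Vz),\quad U(V'z'),\quad U'(V'z'),\quad u_{f'}(z')
\]
differ by at most $CLR\delta$. Taking suprema and exchanging $f$ with $f'$ gives $|g_f(x_i)-g_{f'}(x_i)|\le CLR\delta$.

Since $k\le n$ was arbitrary, the vectors $(g_f(x_i)/(LR))_{i\le n}$ have a sup-norm $t$-cover of log-size at most $Ct^{-4}\ln^4n$ whenever $C/\sqrt n\le t\le1$. For $t_0$ in this range, Dudley's inequality bounds the expectation in the statement by
\[
CLR\big(t_0n+\sqrt n\,\ln^2n/t_0\big).
\]
Take $t_0=Cn^{-1/4}\ln n$. If this exceeds $1$, the trivial bound $LRn$ suffices.
\end{proof}

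We now return to arbitrary samples and noise levels.

\begin{theorem}[Rademacher complexity for Gaussian noise injection]\label{thm:upper}
Let $p\in[2,\infty]$, let $\X$ be any product of closed intervals, and let $a$ be given by~\eqref{eq:a}. For every $d$, every $K$ and every sample with covering number $N$,
\begin{align*}
\Rad\big(\La_{\G}\big)&\le\sqrt{\frac Nn}+C\,a(1+a)e^{2a^2}\Big(\frac Nn\Big)^{1/4}\ln\frac{en}{N},\\
\Rad\big(\Lo_{\G}\big)&\le e^{a^2/2}\sqrt{\frac Nn}.
\end{align*}
If $\epsilon\le1/2$, the factor $a(1+a)e^{2a^2}$ is at most $C\epsilon$.
\end{theorem}
\begin{proof}
Assign each input to a ball of a minimal cover. Ball $j$ receives $n_j\ge1$ inputs, and we bound the supremum separately on each ball.

Fix a ball, center it at $0$, and rescale so that $\sigma=1$. Let $E_y$ index its inputs with label $y$. For a base classifier $h$, put $f_y=-\one\{h=y\}$. Then
\[
\La_\m(x,y)=1+\sup_{\tau\in B(x)}u_{f_y}(x+\tau),\qquad\sum_y\|f_y\|^2=1 .
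\]
The constant $1$ contributes nothing in expectation. Define
\[
S_y:=\sum_{i\in E_y}r_i,\qquad W_y:=\sup_{\|f\|\le1}\sum_{i\in E_y}r_ig_f(x_i)\ge0 .
\]
By positive homogeneity and Cauchy--Schwarz, the ball contributes at most
\[
\E\sup_h\sum_y\|f_y\|\,(|S_y|+W_y)\le\sqrt{n_j}+\Big(\sum_y\E W_y^2\Big)^{1/2}.
\]
Changing one sign changes $W_y$ by at most $2LR$, so its variance is at most $L^2R^2|E_y|$ by the Efron--Stein inequality. With Lemma~\ref{lem:ball}, this gives $\E W_y^2\le CL^2R^2|E_y|^{3/2}\ln^2(en_j)$. Since $\sum_y|E_y|^{3/2}\le n_j^{3/2}$, the ball contributes at most
\[
\sqrt{n_j}+CLR\,n_j^{3/4}(3+\ln n_j).
\]
This is a concave function of $n_j$ on $[1,\infty)$. Summing over the balls with Jensen's inequality proves the first bound, because $LR\le4a(1+a)e^{2a^2}$.

For the standard loss, \eqref{eq:feature} lets us replace $|S_y|+W_y$ by $\|\sum_{i\in E_y}r_i\psi_{x_i}\|$. Its second moment is at most $e^{a^2}|E_y|$. Each ball then contributes at most $e^{a^2/2}\sqrt{n_j}$, and we sum as before.
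\end{proof}

The Rademacher bound turns this into a guarantee that holds however the base classifier was trained.

\begin{corollary}[Adversarial generalization gap]\label{cor:gap}
Let $\epsilon\le1/2$. With probability at least $1-\delta$, every $\m\in\G$ satisfies
\[
\Ra(\m)-\Ra_\Sa(\m)\le2\sqrt{\frac Nn}+C\epsilon\Big(\frac Nn\Big)^{1/4}\ln\frac{en}{N}+3\sqrt{\frac{\ln(2/\delta)}{2n}} .
\]
\end{corollary}

\section{Building classifiers that attain the rate}

At margin $\Delta$, the standard loss can store about $\Delta^{-2}$ bits in one ball. We show that the adversarial loss can store about $\Delta^{-4}$. The classifier holds $\Delta^{-2}$ encoded messages of $\Delta^{-2}$ bits each, and an input names one bit of one message. The adversary does the decoding: to maximize the loss, it must write into its perturbation a proof that this bit equals $1$.

In this section $l$ is an integer, sufficiently large in terms of $a$ and $p$, and $c>0$ denotes constants that depend only on $a$ and $p$. For $v\in\R^b$ we write $\|v\|_\av:=\|v\|/\sqrt b$.

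\subsection{A recursive code}

Put $b_0=l^3$. For $1\le t\le l$, put $k_t=\lceil b_{t-1}/l\rceil$ and $b_t=2b_{t-1}+k_t$. Then $b_t\le2(1+1/l)b_{t-1}\le3b_{t-1}$, so $b_l\le el^32^l$.

\begin{lemma}[Sparse parity checks]\label{lem:code}
There are matrices $H_t\in\{0,1\}^{k_t\times b_t}$ with the following properties.
\begin{enumerate}
\item Every row and every column has at most $l^3$ ones.
\item If $v\in\{0,1\}^{b_t}$ has $w\le b_t/l^3$ ones, then $H_tv$ has at least $w$ odd entries.
\item Every binary word of length $2b_{t-1}$ extends by $k_t$ bits to a word in the kernel of $H_t$ modulo $2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let each entry be $1$ independently with probability $\pi=100l/k_t\le1/2$. Row and column sums have mean at most $300l^2$. By the Chernoff bound, property 1 fails with probability $o(1)$ as $l\to\infty$.

If $1\le w\le b_t/l^3$, then $\pi w\le1$, and each entry of $H_tv$ is odd with probability $(1-(1-2\pi)^w)/2\ge\pi w/3$. The expected number of odd entries is at least $100lw/3$. There are fewer than $w$ with probability at most $e^{-4lw}$. A union bound over $w$ and the at most $b_t^w\le e^{lw}$ choices of $v$ shows that property 2 fails with probability $o(1)$.

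For property 3, permute the columns so that the last $k_t$ span the column space modulo $2$.
\end{proof}

Define $\mathrm{Enc}_t:\{0,1\}^{2^t}\to\{0,1\}^{b_t}$ recursively. The map $\mathrm{Enc}_0$ repeats its bit $b_0$ times. The map $\mathrm{Enc}_t$ applies $\mathrm{Enc}_{t-1}$ to the two halves of its argument and extends the concatenation by property 3. Let $\Pi_{t,0}$ and $\Pi_{t,1}$ extract the first and the second segment of length $b_{t-1}$.

Index the bits of a message $s\in\{0,1\}^{2^l}$ by paths $q\in\{0,1\}^l$. The \emph{decoding chain} of $(s,q)$ is
\[
w_l^*=\mathrm{Enc}_l(s),\qquad w^*_{t-1}=\Pi_{t,q_t}w_t^* .
\]
Each $H_tw_t^*$ has even entries, and $w_0^*=s_q\one$.

\subsection{A polynomial that verifies the decoding}

We treat three cases together:
\begin{center}
(A) clipped, $p\ge2$;\qquad(B) unclipped, $p>2$;\qquad(C) unclipped, $p=2$.
\end{center}
The number of messages is $J=2^l$ in cases (A) and (B), and $J=8^l$ in case (C).

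\paragraph{Variables.}
We use blocks of real variables $w_t\in\R^{b_t}$ for $0\le t\le l$ and $w_t'\in\R^{l^3k_t}$ for $1\le t\le l$. Let $G_t:\R^{l^3k_t}\to\R^{k_t}$ add up consecutive runs of $l^3$ entries. For binary $w_t$, the vector $H_tw_t$ is even exactly when it equals $2G_tw_t'$ for some binary $w_t'$.

The coordinates of $\R^d$ are divided into groups. Group $0$ has size $d_0$, a large power of two. Each variable in a block of length $b$ has its own group of size $\lfloor d_0/(6l^4b)\rfloor$, and in case (A) a second group of the same size. There are no other coordinates. Let $\pi_g$ be the fraction of the coordinates that lie in group $g$. Then
\begin{equation}\label{eq:mass}
1/\pi_0\le1+l^{-3},\qquad\pi_g\ge l^{-5}/b\quad\text{for groups of a block of length }b .
\end{equation}

Set $\beta=a\sigma/\sqrt d$, so that $\alpha_p=\beta d^{1/p}$, and take $d_0$ large enough that $\beta\le1/4$. Let $x^0$ equal $0$ on group $0$ and $-1$ elsewhere. For $z\in\R^d$, let $\zeta_g$ be the average of $(z-x^0)/\beta$ over group $g$. The variable attached to group $g$ takes the value $\zeta_g$ in case (A), where $\bar\zeta_g$ denotes the average over its second group. It takes the value $(1+\zeta_g)/2$ in cases (B) and (C).

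\paragraph{Inputs.}
From a Hadamard matrix, choose sign vectors supported on group $0$ that are orthogonal to each other and to the constant vector. We need vectors $\chi_\iota$ for $\iota\in[J]\cup([l]\times\{0,1\})$, vectors $\chi^{(\nu)}$ for $\nu\in[N]$, and one more vector $\chi^*$. For $\nu\in[N]$, $j\in[J]$ and $q\in\{0,1\}^l$, put
\[
x^\nu:=x^0+\tfrac12\chi^{(\nu)},\qquad x_{\nu,j,q}:=x^\nu+\frac{\beta}{l+1}\Big(\chi_j+\sum_{t=1}^l\chi_{t,q_t}\Big).
\]
These points lie in $[-1,1]^d$, and $\|x_{\nu,j,q}-x^\nu\|_p\le\alpha_p$. Define
\[
\xi_\iota:=\frac{l+1}{\beta d_0}\langle z-x^0,\chi_\iota\rangle .
\]
At $z=x_{\nu,j,q}$, this equals $1$ for the \emph{active} indices $j,(1,q_1),\dots,(l,q_l)$ and $0$ for the others. The forms $a\sqrt{\pi_g}\,\zeta_g$ and $a\sqrt{\pi_0}\,\xi_\iota/(l+1)$ are the coordinates of $(z-x^0)/\sigma$ along an orthonormal family. We call them the \emph{standard coordinates}. For a polynomial $P$ in them, $|P|$ denotes the Euclidean norm of its coefficients.

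\begin{lemma}[Verifier]\label{lem:verifier}
For any messages $s^1,\dots,s^J\in\{0,1\}^{2^l}$, there is a polynomial $P$ of degree at most $4$ in the standard coordinates such that $|P|\le l^C\sqrt J$ and, for every $x=x_{\nu,j,q}$,
\[
\inf_{\tau\in B(x)}P(x+\tau)\ \begin{cases}=0&\text{if }s^j_q=1,\\ \ge l^{-18}&\text{if }s^j_q=0.\end{cases}
\]
\end{lemma}
\begin{proof}
Let $\rho_j(w)$ be the mean over $v\le b_l$ of $(1-2\,\mathrm{Enc}_l(s^j)_v)(w_v-\mathrm{Enc}_l(s^j)_v)$. This affine function is $1$-Lipschitz for $\|\cdot\|_\av$. On binary words it is the relative Hamming distance to $\mathrm{Enc}_l(s^j)$. Take $P=P_0+P_1$, where
\begin{align*}
P_0:={}&(\zeta_0-1)^2+\sum_{j=1}^J\xi_j^2\,\rho_j(w_l)^2+\|w_0-\one\|_\av^2\\
&+\sum_{t=1}^l\Big(\|H_tw_t-2G_tw_t'\|_\av^2+\sum_{i\in\{0,1\}}\xi_{t,i}^2\,\|w_{t-1}-\Pi_{t,i}w_t\|_\av^2\Big),\\
P_1:={}&\begin{cases}
\sum_g\pi_g\big((\zeta_g+\bar\zeta_g-1)^2+\zeta_g\bar\zeta_g\big)&\text{in case (A)},\\
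1-\sum_g\pi_g\zeta_g^2&\text{in case (B)},\\
\sum_g\pi_g(\zeta_g^2-1)^2&\text{in case (C)}.
\end{cases}
\end{align*}
In case (A) the sum has one term per variable. In the other cases it runs over all groups, including group $0$. With respect to the norms $\|\cdot\|_\av$, the maps $H_t$, $G_t$ and $\Pi_{t,i}$ have operator norms at most $l^3\sqrt{3l}$, $l^3$ and $\sqrt3$.

\medskip\noindent\emph{Size of the coefficients.}
By~\eqref{eq:mass} and these operator bounds, each squared norm in $P_0$ has the form $\|Mv+v_0\|^2$ in the standard coordinates $v$, where $\|M\|_{op},\|v_0\|\le l^C$ and $M$ has rank at most $b_l$. Its coefficient norm is therefore at most $l^C2^{l/2}$. Multiplying by $\xi_{t,i}^2$ costs a factor $l^C$. The $J$ terms $\xi_j^2\rho_j^2$ each have coefficient norm at most $l^C$, and no two share a monomial. Hence $|P_0|\le l^C(2^{l/2}+\sqrt J)$.

The polynomial $P_1$ has at most $l^C2^l$ monomials. Their coefficients are bounded in terms of $a$ in cases (A) and (B), and are at most $l^C2^l$ in case (C). In all cases $|P|\le l^C\sqrt J$.

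\medskip\noindent\emph{The term $P_1$ forces the variables to be nearly binary.}
Let $z=x+\tau$ with $\tau\in B(x)$. Then $\zeta_g$ is the average of $\tau/\beta$ over group $g$. Write $\hat w$ for a nearest binary vector to a block $w$. We claim that
\begin{equation}\label{eq:binary}
P_1\ge c\,l^{-5}\|w-\hat w\|_\av^2\qquad\text{for every block }w .
\end{equation}
In case (A), clipping forces $\zeta_g,\bar\zeta_g\ge0$. The distance from $\zeta_g$ to $\{0,1\}$ is at most $\min(\zeta_g,\bar\zeta_g)+|\zeta_g+\bar\zeta_g-1|$, whose square is at most $2\zeta_g\bar\zeta_g+2(\zeta_g+\bar\zeta_g-1)^2$.

In case (B), let $p'=\min(p,4)$. Jensen's inequality gives $\sum_g\pi_g|\zeta_g|^{p'}\le1$. Moreover,
\[
u^{p'}-1-\tfrac{p'}2(u^2-1)\ge c(u-1)^2\qquad(u\ge0).
\]
Indeed, the left side is positive except at $u=1$, has second derivative $p'(p'-2)>0$ there, and grows faster than $u^2$. Averaging over $u=|\zeta_g|$ gives $P_1\ge c\sum_g\pi_g(|\zeta_g|-1)^2$. In case (C) this last inequality is immediate. In each case, \eqref{eq:mass} now gives~\eqref{eq:binary}. In particular $P(z)\ge0$.

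\medskip\noindent\emph{If the bit is $1$, the adversary can reach $P=0$.}
Let $\tau=\beta$ on group $0$. This gives $\zeta_0=1$ and leaves every $\xi_\iota$ unchanged. On the other groups, write the decoding chain of $(s^j,q)$ and binary vectors $w_t'$ with $H_tw_t^*=2G_tw_t'$. In case (A) we use the values $0$ and $\beta$, with $\bar\zeta_g=1-\zeta_g$. Otherwise we use the values $\pm\beta$. Then $\|\tau\|_\infty\le\beta$ and $x+\tau\in\X$, so $\tau\in B(x)$. Both $P_0$ and $P_1$ vanish.

\medskip\noindent\emph{If $P$ is small, the bit is $1$.}
Suppose that $P(x+\tau)<l^{-18}$ for some $\tau\in B(x)$, and put $\eta=l^{-6}$. Each term of $P_0$ is at most $\eta^2$. By~\eqref{eq:binary}, each block satisfies $\|w-\hat w\|_\av\le\eta$. For an active index $\iota$, Bessel's inequality gives
\[
\zeta_0^2+\frac{(\xi_\iota-1)^2}{(l+1)^2}\le\frac{\|\tau\|^2}{\beta^2d_0}\le1+l^{-3}.
\]
Since $\zeta_0\ge1-\eta$, it follows that $\xi_\iota\ge1/2$. The operator bounds and the triangle inequality now give
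\begin{gather*}
\rho_j(\hat w_l)\le3\eta,\qquad\|H_t\hat w_t-2G_t\hat w_t'\|_\av\le l^4\eta,\\
\|\hat w_{t-1}-\Pi_{t,q_t}\hat w_t\|_\av\le5\eta,\qquad\|\hat w_0-\one\|_\av\le2\eta .
\end{gather*}
Let $e_t$ be the relative Hamming distance from $\hat w_t$ to the word $w_t^*$ of the decoding chain of $(s^j,q)$. We have $e_l\le3\eta\le l^{-3}$.

Suppose that $e_t\le l^{-3}$ for some $t\ge1$. The vector $H_t\hat w_t$ has at most $l^8\eta^2k_t=l^{-4}k_t$ odd entries, and $H_tw_t^*$ has none. Property 2 of Lemma~\ref{lem:code}, applied to $\hat w_t+w_t^*$ modulo $2$, improves the bound to $e_t\le l^{-4}$. Therefore $e_{t-1}\le3e_t+25\eta^2\le l^{-3}$.

By induction, $e_0\le l^{-3}$. Most entries of $\hat w_0$ thus equal $s^j_q$, and most also equal $1$. Hence $s^j_q=1$.
\end{proof}

\subsection{Lower bound on the generalization gap}

\begin{theorem}[Optimality of the exponent]\label{thm:lower}
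Fix $a,\sigma>0$, $p\in[2,\infty]$ and $K\ge2$. Let $\gamma=1/4$ if the adversary is clipped or $p>2$, and $\gamma=3/8$ otherwise. For all $n\ge N\ge1$ there are a dimension $d$ and a distribution $\D$ on $[-1,1]^d\times[K]$ with the following properties. The inputs in its support are covered by $N$ $\ell_p$ balls of radius $\alpha_p=a\sigma d^{1/p-1/2}$, and every sample of size $n$ from its support satisfies
\[
\sup_{\m\in\G}\big(\Ra(\m)-\Ra_\Sa(\m)\big)\ge c\,\frac{(N/n)^{\gamma}}{\ln^C(en/N)} .
\]
The same lower bound holds for $\Rad(\La_{\G})$ on some such sample. Here $c>0$ depends only on $a$ and $p$.
\end{theorem}
\begin{proof}
Assign an arbitrary bit to each of the $NJ2^l$ points $x_{\nu,j,q}$. For each $\nu$, let $P_\nu$ be the polynomial of Lemma~\ref{lem:verifier} for the corresponding messages. We first turn these polynomials into a base classifier.

Replace each monomial of $P_\nu$ by the corresponding Hermite polynomial, and call the result $\tilde P_\nu$. By~\eqref{eq:hermite}, $\E\tilde P_\nu(z+\sigma Z)=P_\nu(z)$. The standard coordinates vanish at $x^\nu$, so the $L^2$ norm of $\tilde P_\nu$ under $\mathcal N(x^\nu,\sigma^2I_d)$ is at most $\sqrt{24}\,|P_\nu|$. Choose $\kappa=l^{-C}J^{-1/2}$, with $C$ large enough that $\kappa\tilde P_\nu$ always has norm at most $l^{-3}$.

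Let $f_\nu$ be $1/2-\kappa\tilde P_\nu$ truncated to $[0,1]$. The squared truncation error is pointwise at most $|2\kappa\tilde P_\nu|^l$. By hypercontractivity, its mean is at most $(2/l)^l$. By~\eqref{eq:feature} and Cauchy--Schwarz,
\begin{equation}\label{eq:trunc}
\big|\E f_\nu(z+\sigma Z)-\tfrac12+\kappa P_\nu(z)\big|\le e^{2a^2}(2/l)^{l/2}\qquad\text{if }\|z-x^\nu\|\le2a\sigma .
\end{equation}
Put $\Delta:=\kappa l^{-18}$. Since $J\le8^l$, the right side is at most $\Delta/8$ for large $l$.

Define $h(z)$ as follows. Let $\nu$ be the first index that maximizes $\langle z,\chi^{(\nu)}\rangle$. Output label $2$ if the fractional part of $\langle z,\chi^*\rangle$ is less than $f_\nu(z)$, and label $1$ otherwise.

Apply $h$ to $z+\sigma Z$, where $\|z-x^\nu\|\le2a\sigma$, and let $d_0\to\infty$. The index $\nu$ is recovered with probability tending to $1$, because its score leads by $d_0/2-O(\sqrt{d_0})$ in mean, while each score has standard deviation $\sigma\sqrt{d_0}$. The variable $\langle z+\sigma Z,\chi^*\rangle$ is independent of the standard coordinates and has variance $\sigma^2d_0$, so its fractional part tends to the uniform law in total variation. Both limits are uniform in $z$ and in the bits. For large $d_0$, the probability of label $2$ is therefore within $\Delta/8$ of $\E f_\nu(z+\sigma Z)$.

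Together with~\eqref{eq:trunc} and Lemma~\ref{lem:verifier}, this shows that the classifier $\m\in\G$ built on $h$ satisfies
\[
\La_\m(x,1)\ge\tfrac12-\tfrac\Delta4\ \text{ at points with bit }1,\qquad
\La_\m(x,1)\le\tfrac12-\tfrac{3\Delta}4\ \text{ at points with bit }0 .
\]

Take the least $l$ that is large enough for the above and satisfies $NJ2^l\ge2n$. Then $l\le c^{-1}\ln(en/N)$ and $J\le c^{-1}(n/N)^{2\gamma}$, so
\[
\Delta\ge c\,(N/n)^\gamma\ln^{-C}(en/N).
\]
Let $\D$ be uniform on the pairs $(x_{\nu,j,q},1)$. Given a sample, assign bit $0$ to the sampled points and bit $1$ to the others. With $\D_\Sa$ the empirical distribution,
\[
\Ra(\m)-\Ra_\Sa(\m)=\sum_x\big(\D(x)-\D_\Sa(x)\big)\big(\La_\m(x,1)-\tfrac12+\tfrac{3\Delta}4\big).
\]
At a sampled point both factors are nonpositive. The other points have total mass at least $1/2$, and there the second factor is at least $\Delta/2$. The gap is thus at least $\Delta/4$. On a sample of $n$ distinct points, choosing the bits according to the signs $r_i$ gives $\Rad(\La_{\G})\ge\Delta/4$ as well.
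\end{proof}

\section{Discussion: randomized smoothing and dimensionality}

Randomized smoothing~\cite{cohen} predicts the most likely label $h_{\rm rob}(x)$ of $\m(x)$. Its generalization under attack is also raised as a question in~\cite{pinot}. Theorem~\ref{thm:upper} gives a margin bound for it.

\begin{corollary}[Randomized smoothing]
Fix $\theta\in(0,1/2)$. With probability at least $1-\delta$, every $\m\in\G$ satisfies
\[
\Ra(h_{\rm rob})\le\frac1n\,\#\Big\{i:\La_\m(x_i,y_i)>\frac12-\theta\Big\}+\frac2\theta\,\Rad\big(\La_{\G}\big)+3\sqrt{\frac{\ln(2/\delta)}{2n}},
\]
where the middle term is bounded by Theorem~\ref{thm:upper}.
\end{corollary}
\begin{proof}
If $\La_\m(x,y)<1/2$, then $h_{\rm rob}=y$ on $x+B(x)$. Compose $\La_\m$ with the ramp that rises from $0$ at $1/2-\theta$ to $1$ at $1/2$. The result dominates the adversarial loss of $h_{\rm rob}$. The ramp is $1/\theta$-Lipschitz, so the claim follows from the Rademacher bound and the contraction lemma~\cite{mohri}.
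\end{proof}

Our bounds are dimension-free in the same sense as~\eqref{eq:old}: the dimension enters only through $N$ and $\epsilon$. For $p>2$, keeping $\epsilon$ fixed requires $\alpha_p/\sigma$ to decrease with $d$, as~\eqref{eq:a} shows. For widely spread data, $N$ can be as large as $n$. Theorem~\ref{thm:lower} shows that the dependence on $N$ cannot be removed without further assumptions on the data or on the base classifier.

\section{Lessons learned and open problems}

Robustness in total variation leaves an error of order $\epsilon$ that no number of samples removes uniformly in the dimension. Gaussian noise injection removes it for every base classifier. The standard risk then converges uniformly at rate $(N/n)^{1/2}$. The adversarial risk converges at rate $(N/n)^{1/4}$ up to logarithms, and the slower rate arises because a maximizing adversary can decode information stored in the classifier.

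Three questions remain. For the unclipped $\ell_2$ adversary, we have only located the optimal exponent in $[1/4,3/8]$; our lower bound loses because it needs a quartic term to make the variables binary. We have not treated $p<2$, nor optimized the logarithms or the dependence on $\epsilon$. Finally, Theorem~\ref{thm:lower} concerns guarantees that are uniform over the class, and particular training algorithms may generalize faster.

\begin{thebibliography}{99}

\bibitem{awasthi} P.~Awasthi, N.~Frank, and M.~Mohri. Adversarial learning guarantees for linear hypotheses and neural networks. In \emph{ICML}, 2020.

\bibitem{bghsv} E.~Ben-Sasson, O.~Goldreich, P.~Harsha, M.~Sudan, and S.~Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. \emph{SIAM Journal on Computing}, 36(4), 2006.

\bibitem{cohen} J.~M. Cohen, E.~Rosenfeld, and J.~Z. Kolter. Certified adversarial robustness via randomized smoothing. In \emph{ICML}, 2019.

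\bibitem{pour} A.~Fathollah Pour and H.~Ashtiani. Benefits of additive noise in composing classes with bounded capacity. arXiv:2206.07199, 2022.

\bibitem{feldman} V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In \emph{NeurIPS}, 2016.

\bibitem{vega} W.~Fernandez de la Vega, M.~Karpinski, R.~Kannan, and S.~Vempala. Tensor decomposition and approximation schemes for constraint satisfaction problems. In \emph{STOC}, 2005.

\bibitem{goldfeld} Z.~Goldfeld, K.~Greenewald, J.~Niles-Weed, and Y.~Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. \emph{IEEE Transactions on Information Theory}, 66(7), 2020.

\bibitem{hanneke} S.~Hanneke and A.~Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

\bibitem{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

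\bibitem{jeronimo} F.~G. Jeronimo and P.~Wu. The power of unentangled quantum proofs with non-negative amplitudes. In \emph{STOC}, 2023.

\bibitem{kawaguchi} K.~Kawaguchi, Z.~Deng, K.~Luh, and J.~Huang. Robustness implies generalization via data-dependent generalization bounds. In \emph{ICML}, 2022.

\bibitem{lecuyer} M.~Lecuyer, V.~Atlidakis, R.~Geambasu, D.~Hsu, and S.~Jana. Certified robustness to adversarial examples with differential privacy. In \emph{IEEE Symposium on Security and Privacy}, 2019.

\bibitem{magen} R.~Magen and O.~Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475, 2023.

\bibitem{mohri} M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar. \emph{Foundations of Machine Learning}. MIT Press, second edition, 2018.

\bibitem{montasser} O.~Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

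\bibitem{pinot} R.~Pinot, L.~Meunier, F.~Yger, C.~Gouy-Pailler, Y.~Chevaleyre, and J.~Atif. On the robustness of randomized classifiers to adversarial examples. \emph{Machine Learning}, 2022. Theorem numbers refer to arXiv:2102.10875.

\bibitem{ribeiro} A.~H. Ribeiro, D.~V\"avinggren, D.~Zachariah, T.~B. Sch\"on, and F.~Bach. Kernel learning with adversarial features: Numerical efficiency and adaptive regularization. arXiv:2510.20883, 2025.

\bibitem{rv} M.~Rudelson and R.~Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Communications on Pure and Applied Mathematics}, 61(8), 2008.

\bibitem{sipser} M.~Sipser and D.~A. Spielman. Expander codes. \emph{IEEE Transactions on Information Theory}, 42(6), 1996.

\bibitem{spielman} D.~A. Spielman. Highly fault-tolerant parallel computation. In \emph{FOCS}, 1996.

\bibitem{sst} N.~Srebro, K.~Sridharan, and A.~Tewari. Smoothness, low noise and fast rates. In \emph{NeurIPS}, 2010.

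\bibitem{talagrand} M.~Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. \emph{Proceedings of the American Mathematical Society}, 108(2), 1990.

\bibitem{than} K.~Than, D.~Phan, and G.~Vu. Gentle local robustness implies generalization. arXiv:2412.06381, 2024.

\bibitem{xiao} J.~Xiao, Y.~Fan, R.~Sun, and Z.-Q. Luo. Adversarial Rademacher complexity of deep neural networks. arXiv:2211.14966, 2022.

\bibitem{xu} H.~Xu and S.~Mannor. Robustness and generalization. \emph{Machine Learning}, 86(3), 2012.

\bibitem{yin} D.~Yin, K.~Ramchandran, and P.~Bartlett. Rademacher complexity for adversarially robust generalization. In \emph{ICML}, 2019.

\bibitem{zhang} T.~Zhang. Covering number bounds of certain regularized linear function classes. \emph{Journal of Machine Learning Research}, 2, 2002.

\end{thebibliography}
\end{document}
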